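# Scrambled Halton Features for Kernel Approximation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quasi-Monte Carlo (QMC) features approximate the Gaussian kernel on a compact subset of $\mathbb R^d$ with uniform error $O((\log M)^{2d+1}/M)$, where $M$ is the number of features. This rate is uninformative in high dimensions. We study Halton points in the usual prime bases under Owen's nested scrambling. For a class of shift invariant kernels with independent, light-tailed spectral coordinates, including the Gaussian and Cauchy kernels, and for domains of bounded radius relative to the bandwidth, we prove a uniform error bound $\sqrt{d/M}\cdot M^{o(1)}$ with high probability. The $o(1)$ does not depend on $d$, so these features have the Monte Carlo exponents in both $d$ and $M$. In contrast, consider the Gaussian kernel on a fixed ball, with $d$ large and $M=d^u$, $1\le u\le d^{1/4}$. Unscrambled or linearly scrambled Halton points, shifted rank-one lattices, and Sobol' points under any digit scrambling all have error at least $(2u)^{-Cu}$. For unscrambled Halton points this is sharp up to the constant in the exponent.

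## 1. Introduction

Random features (Rahimi & Recht, 2007) replace a kernel by an inner product in $\mathbb R^M$. Let $K$ be a shift invariant kernel on $\mathcal X\subset\mathbb R^d$ whose spectral measure is a product of symmetric laws with distribution functions $\Phi_1,\dots,\Phi_d$. Given points $\mathbf t(1),\dots,\mathbf t(M)\in(0,1)^{d+1}$, put $\omega_n=(\Phi_j^{-1}(t_j(n)))_{j\le d}$ and $b_n=t_{d+1}(n)$. The approximate kernel and its uniform error are

$$K_M(\mathbf x,\mathbf x')=\frac2M\sum_{n=1}^M\cos(\mathbf x^\top\omega_n+2\pi b_n)\cos(\mathbf x'^\top\omega_n+2\pi b_n),\qquad \varepsilon_M=\sup_{\mathcal X\times\mathcal X}|K_M-K|. \tag{1}$$

For the Gaussian kernel on a ball of fixed radius, independent points give $\mathbb E\varepsilon_M=O(\sqrt{d/M})$, by symmetrization and contraction. This is the Monte Carlo (MC) benchmark.

Huang, Sun & Huang (2024) proved that Halton points give $\varepsilon_M=O((\log M)^{2d+1}/M)$ for fixed $d$. The logarithmic factor exceeds $M$ until $M$ is exponentially large in $d$. Their experiments also showed Halton features falling behind MC as $d$ grows, and they left the high-dimensional behavior of QMC features open. The basic question is whether a standard QMC construction can keep the fast rate in low dimensions without losing the MC guarantee in high dimensions.

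**Our contributions:** We show that one does, up to a factor $M^{o(1)}$, and that several others do not.

- Halton points with nested scrambling satisfy $\varepsilon_M\le\sqrt{d/M}\cdot M^{o(1)}$ with high probability, uniformly in $d$ (Theorem 2.1). We assume the tail condition of Huang et al. (2024) with one constant for all coordinates, and a domain of bounded radius. Neither exponent can be improved in a bound valid for all $d$ and $M$ (Proposition 3.3).
- For the Gaussian kernel on a ball, the constructions with a linear structure listed in the abstract cannot make $\varepsilon_M\to0$ with any fixed power $M=d^u$ as $d\to\infty$ (Theorem 3.1). They include Sobol' points with nested scrambling.
- In the same setting we find the order of $\log\varepsilon_M$ for unscrambled Halton features when $u$ is large and at most $d^{1/4}$ (Theorem 3.2). For a small fixed accuracy $\varepsilon$ and $d\to\infty$, they need $d^{\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$ features. Nested scrambling reduces this to $d^{1+o(1)}$.

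### 1.1. Scrambled Halton Points

Let $p_j$ be the $j$-th prime, and write $n=\sum_{\ell\ge1}n_\ell p_j^{\ell-1}$ in base $p_j$. Set

$$t_j(n)=\sum_{\ell\ge1}\pi_{j,\ell,\,n\bmod p_j^{\ell-1}}(n_\ell)\,p_j^{-\ell}, \tag{2}$$

where each $\pi_{j,\ell,v}$ is a permutation of $\{0,\dots,p_j-1\}$. Identity permutations give the Halton sequence. Independent uniform permutations give the *nested scrambling* of Owen (1995), under which each point is uniform on the cube. The *linear scrambling* of Matoušek (1998) uses random affine maps of the digits instead.

Call an interval $[kp_j^{-\ell},(k+1)p_j^{-\ell})$ a *cell of depth $\ell$*. For any choice of permutations, (2) matches the residue classes modulo $p_j^\ell$ bijectively with the cells of depth $\ell$. We ignore the null event that a randomly scrambled point lies on a cell boundary.

### 1.2. Related Literature

Uniform bounds for MC features were sharpened by Sriperumbudur & Szabó (2015). QMC features were developed by Avron et al. (2016), and their weakness in high dimensions was also noted by Belhadji et al. (2024). Huang & Huang (2025) proposed randomized QMC features and observed stable performance in moderately high dimensions. Their uniform bounds still contain $(\log M)^{\Theta(d)}$.

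The closest result to Theorem 2.1 is due to Owen & Pan (2023). For each fixed integrand, they bound the variance of scrambled Halton points by $O(\log d)$ times the MC variance. Their bound holds for both nested and linear scrambling. Theorems 2.1 and 3.1 separate these two scramblings, so the uniform bound cannot follow from such variance estimates.

Uniform bounds polynomial in $d$ are known for the star discrepancy of independent points (Heinrich et al., 2001) and of unions of independently shifted point sets (Dick & Pillichshammer, 2025). Those proofs use independent summands, which scrambled points do not provide. Doerr & Gnewuch (2021) show that a natural substitute, negative dependence, can fail for scrambled nets. Quasi-polynomial dependence on the dimension has recently been shown for the star discrepancy of Korobov's $p$-sets (arXiv:2612.23944). We know of no earlier bound for Halton features that is uniform over the domain and polynomial in $d$.

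### 1.3. Organization

Section 2 states the upper bound and Section 3 the lower bounds. Appendix A collects tools, and Appendices B and C contain the proofs.

## 2. Approximate Kernel Functions with Scrambled Halton Points

### 2.1. Shift Invariant Kernels

**Condition 1.** The functions $\Phi_j^{-1}$ are differentiable, and $\frac{\mathrm d}{\mathrm dt}\Phi_j^{-1}(t)\le C_0/\min(t,1-t)$ for all $j$ and all $t\in(0,1)$. The set $\mathcal X$ lies in the Euclidean ball of radius $R$ about the origin.

The Gaussian and Cauchy kernels satisfy this with $C_0$ proportional to the inverse bandwidth (Huang et al., 2024, Proposition 2.1). Thus $C_0R$ is the radius of the domain measured in bandwidths. It stays bounded for uniform data on $[0,1]^d$ with the median bandwidth, the setting of their experiments.

Write
$$\rho(M)=\frac{\log\log\log M}{\log\log M}.$$

**Theorem 2.1.** *Suppose Condition 1 holds, and use the first $M$ Halton points in dimension $d+1$ with nested scrambling. There are constants $C,M_0$, depending only on $C_0R$, such that for every $d\ge1$ and $M\ge M_0$, with probability at least $1-1/M$,*

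$$\sup_{\mathbf x,\mathbf x'\in\mathcal X}|K_M(\mathbf x,\mathbf x')-K(\mathbf x,\mathbf x')|\le\sqrt{\frac dM}\;M^{C\rho(M)}.$$

The same features keep the fast rate for fixed $d$. The usual discrepancy bound for Halton points uses only the correspondence between cells and residue classes, so it survives scrambling. Huang & Huang (2025, Theorem 2.2) then give $\mathbb E\varepsilon_M=O((\log M)^{2d+1}/M)$.

### 2.2. Product Integrands

Theorem 2.1 follows from a statement about products. For an integrand $f$ on the unit cube, write
$$\mathcal E(f)=\frac1M\sum_{n=1}^Mf(\mathbf t(n))-\int f .$$
For a locally Lipschitz $f:(0,1)\to\mathbb C$, write
$$\zeta(f)=\operatorname*{ess\,sup}_t\ \min(t,1-t)\,|f'(t)|.$$

**Theorem 2.2.** *For every $R>0$ there are $C,M_0$ with the following property. Let $M\ge M_0$ and $1\le D\le2M$. For each $j\le D$, let $\mathcal F_j$ be a fixed family of at most $(p_j\log M)^3$ locally Lipschitz functions bounded by $1$ in modulus. Use Halton points in dimension $D$ with nested scrambling. With probability at least $1-7M^{-2}$,*

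$$|\mathcal E(f_1\otimes\dots\otimes f_D)|\le\sqrt{D/M}\;M^{C\rho(M)}$$

*simultaneously for all $f_j\in\mathcal F_j$ with $\sum_j\zeta(f_j)^2\le R^2$.*

*Remark 2.3 (On the proof of Theorem 2.2).* We view the error as a $1\times1$ matrix and remove factors from the product, starting with those that vary least. Each removal bounds the current matrix by a larger matrix of Fourier coefficients of the remaining product. The union bound over integrands is charged to the weak variance of a random matrix. That variance can be controlled by adding either rows or columns, and we use this choice to keep the matrix nearly square. When the matrix is large enough, the large sieve finishes the estimate. The factor $\sqrt d$ is the remaining imbalance between rows and columns.

Three ingredients have precedents. Iterated matrix Khintchine inequalities go back to Haagerup & Pisier (1993); see also Bandeira et al. (2025). Expanding a product only until a budget is spent is an idea of Forbes & Kelley (2018). Lemma A.5 is a version for products of the interpolation used by Ivanisvili et al. (2020).

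*Remark 2.4 (Integral operator and kernel matrix).* The proofs of Propositions 2.6 and 2.7 of Huang et al. (2024) use only the uniform error. So the bound of Theorem 2.1 also holds for the operator norm error of the integral operator, for all data distributions at once. For every data set of size $N$, it gives a $\Delta$-spectral approximation of the kernel matrix with ridge $\lambda$ once $N\varepsilon_M\le\Delta\lambda$.

*Remark 2.5 (On the scope).* Since $\rho(M)$ tends to zero slowly, Theorem 2.1 identifies exponents and not practical constants. It does not cover the Laplacian kernel or the min kernel. We claim no improved feature count for kernel ridge regression.

## 3. Constructions with a Linear Structure

In this section $K(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|^2/2}$, the domain $\mathcal X$ is the whole ball of radius $R$, and $u=\log M/\log d$.

**Condition 2.** One of the following holds for all $j\le d$ and $n\le M$.

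(a) $t_j(n)=n\alpha_j+\beta_j\bmod 1$, for real numbers $\alpha_j,\beta_j$.

(b) The first base-$p_j$ digit of $t_j(n)$ is $\alpha_jn+\beta_j\bmod p_j$, for integers $\alpha_j,\beta_j$.

(c) The first binary digit of $t_j(n)$ is an affine function over $\mathbb F_2$ of the binary digits of $n$. Indexing all coordinates by $n-1$ is also allowed.

Case (a) covers Kronecker sequences and shifted rank-one lattices. Case (b) covers Halton points, unscrambled or linearly scrambled. Case (c) covers Sobol' points and all other digital sequences in base 2. It does so under any digit scrambling, because both permutations of $\mathbb F_2$ are affine.

**Theorem 3.1.** *There are $C,d_0$, depending only on $R$, such that the following holds. If $d\ge d_0$, $1\le u\le d^{1/4}$ and the points satisfy Condition 2, then for any phases $b_n$,*
$$\varepsilon_M\ge(2u)^{-Cu}.$$

The bound holds for every realization of a random shift or scramble. For the original Halton features it has the right order.

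**Theorem 3.2.** *There are $C,d_0$, depending only on $R$, such that unscrambled Halton features satisfy*
$$(2u)^{-Cu}\le\varepsilon_M\le Cu^{-u/10}\qquad\text{for } d\ge d_0,\ 1\le u\le d^{1/4}.$$

Finally, a standard rank argument (Welch, 1974) limits all features of the form (1).

**Proposition 3.3.** *Let the frequencies and phases be arbitrary. If $M<d$, then $\varepsilon_M\ge(1-e^{-2R^2})/2$. If $\binom dk\ge2M$, then $\varepsilon_M\ge cM^{-1/2}$, where $c>0$ depends only on $k$ and $R$.*

Hence a bound $Cd^aM^{-b}$ valid for all $d$ and $M$ requires $b\le\min(a,1/2)$. To see this, take $d=M+1$, and then $d\asymp M^{1/k}$ with $k$ large.

*Remark 3.4 (On the domain).* The proof of Theorem 3.1 tests the kernel at sparse vectors of constant length. It gives no lower bound on the rescaled cube $[0,d^{-1/2}]^d$, or for errors averaged over a typical data set.

## A. Some Technical Lemmas

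We write $\mathbf e(x)=e^{2\pi\mathrm ix}$. Matrix norms are operator norms, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The letter $\gamma$ with subscripts denotes independent standard normal variables.

**Lemma A.1** (Large sieve; Montgomery & Vaughan, 1973). *Let $\Theta\subset\mathbb R/\mathbb Z$ be $\delta$-separated, and let $I$ be a set of consecutive integers. Then*
$$\sum_{k\in I}\Big|\sum_{\theta\in\Theta}x_\theta\,\mathbf e(k\theta)\Big|^2\le(|I|+\delta^{-1})\sum_\theta|x_\theta|^2.$$

**Lemma A.2** (Gaussian series). *For complex $n_1\times n_2$ matrices $X_k$, put*
$$\sigma^2=\max\Big\{\Big\|\sum X_kX_k^*\Big\|,\Big\|\sum X_k^*X_k\Big\|\Big\},\qquad\sigma_*^2=\sup_{\|x\|=\|x'\|=1}\sum|x^*X_kx'|^2.$$
*Then for $q\ge1$,*
$$\Big\|\sum\gamma_kX_k\Big\|_{L^q}\le\sigma\sqrt{2\log(n_1+n_2)}+C\sqrt q\,\sigma_*.$$
*Moreover, $\sigma_*^2$ is at most the smaller of the two norms defining $\sigma^2$.*

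The bound on the mean is Theorem 4.1.1 of Tropp (2015). The second term comes from Gaussian concentration, since the norm is $\sigma_*$-Lipschitz in $(\gamma_k)$. The last claim is the Cauchy–Schwarz inequality.

**Lemma A.3** (Permutations). *Let $v^1,v^2,\dots$ be finitely many complex vectors, each with sum zero and $\|v^i\|_\infty\le\alpha_i$. Let $\pi_i$ be independent uniform permutations of their coordinates. For any matrices $X_{i,k}$ and $q\ge1$,*
$$\Big\|\sum_{i,k}v^i_{\pi_i(k)}X_{i,k}\Big\|_{L^q}\le2\sqrt\pi\,\Big\|\sum_{i,k}\alpha_i\gamma_{i,k}X_{i,k}\Big\|_{L^q}.$$

*Proof.* Separating real and imaginary parts costs the factor 2, so let the vectors be real. The left side is convex in each $v^i$. We may therefore take $v^i$ to be an extreme point of $\{v:\sum_kv_k=0,\ \|v\|_\infty\le\alpha_i\}$. Such a point has equally many entries $\alpha_i$ and $-\alpha_i$, and at most one further entry, which is zero.

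A uniform permutation of it can be generated as follows. Choose a uniform maximal matching of the coordinates. On each pair $(k,k')$ put $\alpha_i(\xi,-\xi)$, where $\xi=\operatorname{sign}(\gamma_{i,k}-\gamma_{i,k'})$. Since $\mathbb E[\gamma_1\mid\gamma_1>\gamma_2]=1/\sqrt\pi$, the result is the conditional mean of $\sqrt\pi\,\alpha_i(\gamma_{i,k})_k$ given the matchings and signs. Jensen's inequality finishes the proof. □

**Lemma A.4** (Cell averages). *Let $f^{(\ell)}$ be the average of $f$ over the cells of depth $\ell$ in base $p$. For $\ell\ge1$,*
$$\sum_{I\text{ of depth }\ell-1}\ \sup_I|f^{(\ell)}-f^{(\ell-1)}|^2\le C\zeta(f)^2\log^2p.$$

*Proof.* Write $\zeta=\zeta(f)$ and $h=p^{1-\ell}$. A cell at distance $ih$ from $\{0,1\}$, with $i\ge1$, has oscillation at most $\zeta/i$. There are at most two such cells for each $i$.

On $[0,h)$ with $h\le1/2$ we have $|f(t)-f(h)|\le\zeta\log(h/t)$. The logarithm has mean $1$ on the cell and mean at most $1+\log p$ on each subcell. So the supremum there is at most $\zeta(2+\log p)$. The cell at the other endpoint is symmetric. For $\ell=1$, apply the same argument to $|f(t)-f(1/2)|\le\zeta\log\frac1{2\min(t,1-t)}$. □

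**Lemma A.5** (Decoupling a product). *Let $f_j,\mu_j$ be numbers indexed by a nonempty finite set $B$. Put $Y_J=\sum_{j\in J}(f_j-\mu_j)\prod_{i\in J\setminus\{j\}}\mu_i$. Then*
$$\prod_{j\in B}f_j=\prod_{j\in B}\mu_j+\sum_{\emptyset\ne J\subset B}\nu_J\,Y_J\prod_{j\in B\setminus J}f_j,$$
*where $\nu_J=1\big/\big(|J|\binom{|B|}{|J|}\big)$ and $\sum_J\nu_J\le1+\log|B|$.*

*Proof.* Let $\phi(x)=\prod_j((1-x)f_j+x\mu_j)$. Expanding its derivative gives
$$-\phi'(x)=\sum_{J\ne\emptyset}x^{|J|-1}(1-x)^{|B|-|J|}\,Y_J\prod_{j\in B\setminus J}f_j.$$
Integrate over $[0,1]$. The weights sum to $\sum_{k\le|B|}1/k$. □

## B. Proofs of the Results in Section 2

### B.1. Proof of Theorem 2.2

Constants depend only on $R$, and $M$ is large. Put
$$L=\log M,\qquad y=p_D\le CDL,\qquad\lambda_j=\log(p_jL),\qquad\ell_*=\lceil6\log_2M\rceil.$$
We discard all $f\in\mathcal F_j$ with $\zeta(f)>R$.

#### B.1.1. Words and States

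With probability at least $1-4M^{-2}$,
$$M^{-4}\le t_j(n)\le1-M^{-4}\qquad\text{for all } j\le D,\ n\le M. \tag{B.1}$$
On this event, replacing each $f_j$ by its cell average $f_j^{(\ell_*)}$ in base $p_j$ changes each factor by at most $2RM^{-2}$ at the sample points. It leaves the integrals unchanged. So $\mathcal E$ changes by at most $4R/M$.

A *word* $F$ is a set $S\subset\{1,\dots,D\}$, called its support, together with a choice of $f_j\in\mathcal F_j$ for each $j\in S$. We identify it with the random periodic function
$$F(n)=\prod_{j\in S}f_j^{(\ell_*)}(t_j(n)),$$
extended to $\mathbb Z$. Its restriction to $S'\subset S$ is $F_{S'}$. We write
$$\mu_j=\int f_j,\qquad\zeta_j=\max\{\zeta(f_j),1/j\},\qquad\|\zeta_J\|^2=\sum_{j\in J}\zeta_j^2,\qquad H(S)=\sum_{j\in S}\lambda_j.$$

For a periodic function $\varphi$ on $\mathbb Z$, let $\Lambda(\varphi)$ be its average over $1,\dots,M$ minus its mean over a period. By the Chinese remainder theorem, the mean of $F$ is $\prod_j\mu_j$. It remains to bound $|\Lambda(F)|$.

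A *state* is a tuple $s=(m,c,a_1,r_1,a_2,r_2)$ of integers, with $0\le c<m$ and all other entries positive. Let $w=a_1r_1a_2r_2$, and let $m_0$ be the product of the distinct primes dividing $m$. The state is *open* if $mw<M$, and *closed* otherwise. For $\theta\in\mathbb Q/\mathbb Z$, define
$$\chi_\theta(n)=\begin{cases}\mathbf e(k\theta)&\text{if }n=c+mk,\ k\in\mathbb Z,\\0&\text{if }n\not\equiv c\pmod m.\end{cases}$$

Let $\Theta_S(a,r)$ be the set of $\theta\in\mathbb Q/\mathbb Z$ such that

- $ah\theta=0$ for some integer $1\le h\le r$, and
- the denominator of $\theta$ is divisible by no $p_j$ with $j\in S$.

This set is $1/(ar^2)$-separated, so it has at most $ar^2$ elements. Define
$$A_s^S(\varphi)=\sqrt{\frac{m_0}w}\,\Big[\Lambda(\varphi\chi_{\theta+\theta'})\Big]_{\theta\in\Theta_S(a_1,r_1),\ \theta'\in\Theta_S(a_2,r_2)}.$$
For a word $F$ with support $S$, put $N_s(F)=\|A_s^S(F)\|$. The initial state $s_0=(1,0,1,1,1,1)$ gives $N_{s_0}(F)=|\Lambda(F)|$.

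#### B.1.2. A Deterministic Bound

**Lemma B.1.** *Suppose $\max(r_1/r_2,\,r_2/r_1)\le2y$ and $m_0r_1r_2\le2yM$. If $s$ is closed or $F$ is the empty word, then $N_s(F)\le CL\sqrt{y/M}$.*

*Proof.* First let $s$ be closed. Pairing the unnormalized matrix with two unit vectors gives $\Lambda$ of the function that equals $F(n)U(k)V(k)$ at $n=c+mk$ and vanishes elsewhere. Here $U,V$ are trigonometric polynomials with unit coefficient vectors and frequencies in the row and column sets.

At most $M/m+1$ values of $k$ have $1\le n\le M$. Use $|F|\le1$ and the Cauchy–Schwarz inequality, with Lemma A.1 for the finite average and Parseval's identity for the mean. This gives
$$N_s(F)^2\le\frac{Cm_0}w\Big(\frac1m+\frac{a_1r_1^2}M\Big)\Big(\frac1m+\frac{a_2r_2^2}M\Big)\le C\Big(\frac1{mw}+\frac{r_1/r_2+r_2/r_1}M+\frac{m_0r_1r_2}{M^2}\Big)\le\frac{Cy}M.$$

Now let $s$ be open and $F=1$. We have $|\Lambda(\chi_0)|\le1/M$, and $|\Lambda(\chi_\phi)|\le1/(2M\operatorname{dist}(\phi,\mathbb Z))$ for $\phi\ne0$. A nonzero sum $\theta+\theta'$ is at distance at least $1/w$ from $\mathbb Z$. For fixed $\theta$ these sums are $1/(a_2r_2^2)$-separated. Each absolute row sum of the unnormalized matrix is therefore at most
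$$\frac CM\big(w+La_2r_2^2\big)\le\frac{CLw}M\Big(1+\frac{r_2}{r_1}\Big).$$
The column sums satisfy the symmetric bound. The Schur test gives $N_s(1)^2\le CL^2m_0wy/M^2\le CL^2y/M$. □

#### B.1.3. Removing One Linear Factor

Let $J$ be a nonempty set of coordinates. A *$J$-successor* of $s$ is a state obtained in one of two ways.

1. Choose $j\in J$ and a *depth* $1\le\ell\le\ell_*$. Replace $m$ by $m'=mp_j^{\ell-1}$. Replace $c$ by any $c'\in[0,m')$ with $c'\equiv c\pmod m$. Multiply one of $a_1,a_2$ by $p_j$.
2. Choose $j\in J$, and let $P$ be the power of two with $P/2<p_j\le P$. Multiply the smaller of $r_1,r_2$ by $P$, taking $r_1$ in case of a tie. This successor has depth $\ell=1$.

In both cases we say that the successor *uses* $j$. The product $mw$ grows by a factor of at least $p_j^\ell$.

Let $F$ be a word with support $S$, and put $R_1^2=R^2+2$. Call a nonempty set $J\subset S$ *light* if
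$$H(S)\,\zeta_j^2\le2R_1^2\lambda_j\qquad\text{for all }j\in J. \tag{B.2}$$
Define
$$Y_{J,\ell}(n)=\sum_{j\in J}\big(f_j^{(\ell)}-f_j^{(\ell-1)}\big)(t_j(n))\prod_{i\in J\setminus\{j\}}\mu_i .$$
The sum of these over $1\le\ell\le\ell_*$ is the function $Y_J$ of Lemma A.5.

**Lemma B.2.** *With probability at least $1-3M^{-2}$, the following holds for every word $F$ with support $S$, every light $J\subset S$, every $\ell\le\ell_*$, and every open state $s$ with $m$ coprime to $\prod_{j\in S}p_j$:*
$$\|A_s^S(Y_{J,\ell}F_{S\setminus J})\|\le C\lambda^2\big(1+\sqrt L\,\|\zeta_J\|\big)\,N^*.$$
*Here $\lambda=\max_{j\in J}\lambda_j$, and $N^*$ is the maximum of $N_{s'}(F_{S\setminus J})$ over the $J$-successors $s'$ of depth $\ell$.*

*Proof.* Fix $F,J,\ell,s$, and write $G=F_{S\setminus J}$. Condition on all permutations except the $\pi_{j,\ell,v}$ with $j\in J$. This fixes $G$ and $N^*$.

**Comparison with a Gaussian series.** Take $j\in J$, write $p=p_j$, and fix a residue class $v$ modulo $p^{\ell-1}$. It splits into $p$ classes $\kappa$ modulo $p^\ell$. The values of the $j$-th term of $Y_{J,\ell}$ on these classes form a uniformly permuted vector with sum zero. These permutations are independent over $(j,v)$.

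Let $\alpha_{j,v}$ be the sup norm of this vector. By Lemma A.4,
$$\sum_v\alpha_{j,v}^2\le C\lambda^2\zeta_j^2. \tag{B.3}$$
Because each vector sums to zero, we may expand $Y_{J,\ell}$ in the centered indicators $1_\kappa-p^{-1}1_v$. By Lemma A.3, it suffices to bound the moments of
$$\sum_{j,v,\kappa}\alpha_{j,v}\,\gamma_{j,\kappa}\,X_{j,\kappa},\qquad X_{j,\kappa}=A_s^S\big((1_\kappa-p_j^{-1}1_v)G\big).$$
Let $\sigma,\sigma_*$ be the parameters of this series in Lemma A.2.

**Bounding $\sigma$.** Fix $j$ and $v$. The conditions $n\equiv c\pmod m$ and $n\in v$ define a progression $n=c'+m'k$ with $m'=mp^{\ell-1}$. Write $\chi'$ for its characters. Since $p\nmid m$, the classes $\kappa\subset v$ correspond bijectively to the classes of $k$ modulo $p$. Also,
$$1_v\,\chi_\theta=\mathbf e\big(\theta(c'-c)/m\big)\,\chi'_{p^{\ell-1}\theta}.$$

Apply the unitary discrete Fourier transform to the index $\kappa$. This preserves $\sum_\kappa X_{j,\kappa}X_{j,\kappa}^*$ and $\sum_\kappa X_{j,\kappa}^*X_{j,\kappa}$. Centering removes the zero frequency. Up to unimodular factors on rows and columns, the remaining matrices are
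$$\widetilde X_{j,h}=\sqrt{\frac{m_0}{wp}}\,\Big[\Lambda\big(G\,\chi'_{p^{\ell-1}\theta+p^{\ell-1}\theta'+h/p}\big)\Big]_{\theta,\theta'},\qquad1\le h<p. \tag{B.4}$$

The denominators of $\theta,\theta'$ are coprime to $p$. Hence $\theta\mapsto p^{\ell-1}\theta$ is injective into $\Theta_{S\setminus J}(a_1,r_1)$. Likewise $(\theta',h)\mapsto p^{\ell-1}\theta'+h/p$ is injective into $\Theta_{S\setminus J}(pa_2,r_2)$.

Placed side by side, the matrices (B.4) thus form $\sqrt{m_0/m_0'}$ times a submatrix of $A_{s'}^{S\setminus J}(G)$, for a successor $s'$ of the first kind. Stacking them vertically gives the same conclusion with $a_1$ multiplied by $p$. Finally, $m_0'/m_0$ equals $1$ if $\ell=1$ and $p$ if $\ell\ge2$. Summing over $j$ and $v$ with (B.3) gives
$$\sigma^2\le C\lambda^2\|\zeta_J\|^2N^{*2}\ \ \text{for all }\ell,\qquad\sigma^2\le C\lambda^2\sum_{j\in J}\frac{\zeta_j^2}{p_j}\,N^{*2}\ \ \text{for }\ell\ge2. \tag{B.5}$$

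**Bounding $\sigma_*$.** We claim that
$$H(S)\,\sigma_*^2\le C\lambda^4N^{*2}. \tag{B.6}$$
For $\ell\ge2$ this follows from $\sigma_*\le\sigma$, (B.5), (B.2) and $\sum_{j\in J}1/p_j\le\lambda$.

Let $\ell=1$, so that the progression is unchanged. Split $J$ into the at most $C\lambda$ nonempty groups $J_P=\{j\in J:P/2<p_j\le P\}$, with $P$ a power of two. Suppose $r_2<r_1$.

For $j\in J_P$ and $1\le h<p_j$, the map $(\theta',j,h)\mapsto\theta'+h/p_j$ is injective, because the denominator of the sum determines $j$. Its image lies in $\Theta_{S\setminus J}(a_2,Pr_2)$. So the matrices (B.4) for all $j\in J_P$, placed side by side, have norm at most $\sqrt2\,N_{s'}(G)$, where $s'$ is a successor of the second kind. If $r_1\le r_2$, we stack them vertically instead.

By the last claim of Lemma A.2, either arrangement bounds the contribution of $J_P$ to $\sigma_*^2$. Summing over the groups and using (B.3),
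$$\sigma_*^2\le C\lambda^3\max_{j\in J}\zeta_j^2\;N^{*2}.$$
Together with (B.2), this proves (B.6).

**The union bound.** Take $q=9L+5H(S)$. Since $s$ is open, the matrices have at most $M^2$ rows and columns. By Lemma A.2, (B.5) and (B.6), the conditional $L^q$ norm is at most
$$C\sqrt L\,\sigma+C\sqrt{H(S)}\,\sigma_*\le C\lambda^2\big(1+\sqrt L\,\|\zeta_J\|\big)N^*.$$
By Markov's inequality, $e$ times this bound is exceeded with probability at most $e^{-q}$.

There are at most $M^6$ open states and at most $M$ depths. Since $|\mathcal F_j|\le e^{3\lambda_j}$,
$$\sum_{(F,J)}e^{-5H(S)}\le\prod_j\big(1+2e^{-2\lambda_j}\big)\le3.$$
The total failure probability is therefore at most $3M^{-2}$. □

#### B.1.4. Combining the Bounds

We work on the event of Lemma B.2. The rest of the argument is deterministic. Fix a word $F$ on all $D$ coordinates with $\sum_j\zeta(f_j)^2\le R^2$, so that $\sum_j\zeta_j^2\le R_1^2$.

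**Blocks.** Put $\tau_j=\zeta_j^2/\lambda_j$, which lies in $[M^{-3},R_1^2]$. Group the coordinates by the pair $(\lfloor\log_2\tau_j\rfloor,\lfloor\log_2\lambda_j\rfloor)$. This gives $O(L\log L)$ classes.

Within a class, make each coordinate with $\zeta_j^2>1/L$ a block by itself. Split the others into blocks $B$ with $\|\zeta_B\|^2\le2/L$, all but one of which have $\|\zeta_B\|^2\ge1/L$. There are $O(L\log L)$ blocks in total. Order them so that $\lfloor\log_2\tau_j\rfloor$ is nonincreasing, and write $\lambda_B=\max_{j\in B}\lambda_j$.

Let $S$ be any nonempty set of coordinates, and let $B$ be the last block that meets it. For $i\in S$ and $j\in B$ we have $\tau_i\ge\tau_j/2$. Hence
$$H(S)=\sum_{i\in S}\zeta_i^2/\tau_i\le2R_1^2/\tau_j,$$
and every nonempty $J\subset B\cap S$ is light for $F_S$.

**The recursion.** Let $s$ be open, with $m$ coprime to $\prod_{j\in S}p_j$. Apply Lemma A.5 to the factors in $B\cap S$, and then Lemma B.2 to each term. Using $\log|B|\le\lambda_B$ and $\sum_\ell\ell^{-2}<2$, we obtain
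$$N_s(F_S)\le N_s(F_{S\setminus B})+\beta_B\,\lambda_B^3\max_{J,s'}\ \ell(s')^2\,N_{s'}(F_{S\setminus J}),\qquad\beta_B=C\big(1+\sqrt L\,\|\zeta_B\|\big). \tag{B.7}$$
The maximum is over nonempty $J\subset B\cap S$ and $J$-successors $s'$, of depth $\ell(s')$. For the first term we used $|\mu_j|\le1$ and the fact that $A_s^S(\varphi)$ is a submatrix of $A_s^{S\setminus B}(\varphi)$. Both terms on the right again satisfy the coprimality condition.

Start from $N_{s_0}(F)$ and apply (B.7) repeatedly, fixing a maximizer each time. Stop when the state is closed or the word is empty. This produces a finite binary tree. Call a move to the second term of (B.7) a *jump*.

**The leaves.** Every leaf satisfies the assumptions of Lemma B.1. Indeed, we only ever multiply the smaller of $r_1,r_2$, by a factor of at most $2y$, so their ratio stays at most $2y$. Also $m_0r_1r_2<M$ before any jump, and a jump multiplies it by at most $2y$. So $N_s\le CL\sqrt{y/M}$ at each leaf.

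**The factors along a path.** Consider a path with $k\ge1$ jumps. Let jump $i$ use $j_i\in B_i$ and have depth $\ell_i$. The $j_i$ are distinct, because each is removed from the support when it is used. The state before the last jump is open, so
$$k!\le\prod_{i<k}p_{j_i}^{\ell_i}<M.$$
It follows that
$$k\le k_*:=\frac{2L}{\log L},\qquad\sum_i\ell_i\le CL,\qquad\sum_i\lambda_{B_i}\le2\sum_i\lambda_{j_i}\le CL.$$
By the inequality of arithmetic and geometric means,
$$\prod_i\lambda_{B_i}^3\ell_i^2\le(CL/k)^{5k}\le(C\log L)^{5k_*}. \tag{B.8}$$

**The sum over paths.** Let $k_B\le|B|$ be the number of jumps that a path makes in block $B$. These numbers determine the path: if two paths first separate in block $B$, one of them leaves $B$ and the other makes a further jump in it.

Put $x=(\log L)^{-2}$. Blocks with more than one element have $\beta_B\le C$, so $x\beta_B\le1/2$ for them. A coordinate with $\zeta_j^2>1/L$ has $\sqrt L\,\zeta_j\le L\zeta_j^2$, so $\sum_B\beta_B\le CL\log L$. Therefore
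$$\sum_{\text{paths}}\prod_B\beta_B^{k_B}\le x^{-k_*}\prod_B\sum_{i=0}^{|B|}(x\beta_B)^i\le x^{-k_*}\exp\Big(2x\sum_B\beta_B\Big)\le(\log L)^{2k_*}e^{CL/\log L}. \tag{B.9}$$

Multiplying (B.8), (B.9) and the bound at the leaves gives
$$|\Lambda(F)|\le CL\sqrt{y/M}\,\exp\Big(\frac{CL\log\log L}{\log L}\Big)\le\sqrt{D/M}\;M^{C'\rho(M)}.$$
Together with (B.1), this proves Theorem 2.2. □

### B.2. Proof of Theorem 2.1

Since $\varepsilon_M\le3$, we may assume $d\le M$. Put $D=d+1$. Let $Q_j=\Phi_j^{-1}/C_0$ for $j\le d$, and $Q_D(t)=t-1/2$. Then $Q_j(1/2)=0$ and $\zeta(Q_j)\le1$ for all $j$. We have
$$K_M(\mathbf x,\mathbf x')=\frac1M\sum_n\Big[\cos\big((\mathbf x-\mathbf x')^\top\omega_n\big)+\cos\big((\mathbf x+\mathbf x')^\top\omega_n+4\pi b_n\big)\Big]. \tag{B.10}$$
So it suffices to bound $|\mathcal E(\bigotimes_je^{\mathrm iz_jQ_j})|$ uniformly over $\|\mathbf z\|\le R':=2C_0R+4\pi$.

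Let $T=\lceil4L\rceil$, and let $\bar Q_j$ be $Q_j$ clipped to $[-T,T]$. On the event (B.1), clipping changes no sample value. It changes the integral by at most $4DM^{-4}$.

Write $z_j=\xi_j+h_j$, where $\xi_j$ is $z_j$ rounded toward zero to a multiple of $1/(2j^2T)$. Replace $e^{\mathrm ih_j\bar Q_j}$ by
$$1+\sum_{r=1}^T\frac{(\mathrm ih_jT)^r}{r!}\Big(\frac{\bar Q_j}T\Big)^r .$$
The error in this factor is at most $j^{-2}M^{-2}$, so the error in the product is $O(M^{-2})$.

Since $\sum_{r\ge1}|h_jT|^r/r!\le j^{-2}$, the resulting $j$-th factor is $1+j^{-2}$ times a convex combination of the functions
$$f=e^{\mathrm i\xi_j\bar Q_j}\,\frac{1+j^{-2}\epsilon\,(\bar Q_j/T)^r}{1+j^{-2}},\qquad\epsilon\in\{0,\pm1,\pm\mathrm i\},\quad1\le r\le T.$$
Each has $|f|\le1$ and $\zeta(f)\le|z_j|+j^{-2}$. As $\xi_j$ varies, there are at most $5T(4R'j^2T+1)\le(p_jL)^3$ such functions for large $M$. Take them as $\mathcal F_j$.

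We have $\prod_j(1+j^{-2})\le e^2$, and $\mathcal E$ is linear. Theorem 2.2, applied with radius $R'+2$, now gives the claim. The failure probability is at most $11M^{-2}\le1/M$. □

## C. Proofs of the Results in Section 3

### C.1. Preliminaries and Proof of Proposition 3.3

Write $\varepsilon=\varepsilon_M$ and $\langle v,v'\rangle=M^{-1}\sum_nv(n)\overline{v'(n)}$. Comparing $K_M(\mathbf z/2,-\mathbf z/2)$ with $K_M(\mathbf 0,\mathbf 0)$ in (B.10) removes the phases and gives
$$\Big|\frac1M\sum_n\cos(\mathbf z^\top\omega_n)-e^{-\|\mathbf z\|^2/2}\Big|\le2\varepsilon\qquad\text{for }\|\mathbf z\|\le2R. \tag{C.1}$$
If $M<d$, take $\mathbf z$ of length $2R$ orthogonal to all the $\omega_n$. This proves the first claim of Proposition 3.3.

Fix $k\ge1$ and put $\delta=\min(R,1)/\sqrt k$. For $S\subset\{1,\dots,d\}$ with $|S|=k$, define
$$v_S(n)=\prod_{j\in S}\phi(\omega_{n,j}),\qquad\phi(x)=\int_0^1\sin(s\delta x)\,\mathrm ds=\frac{1-\cos\delta x}{\delta x}.$$
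The function $\phi$ is odd, bounded by $1$, and nonnegative for $x\ge0$.

A product of $2k$ sines is an average of signed cosines. So $v_Sv_{S'}$ is an average of functions $\pm\cos(\mathbf z^\top\omega_n)$ with $\|\mathbf z\|\le2R$. Put $\beta=\mathbb E\phi(\gamma_1)^2>0$. By (C.1),
$$\big|\langle v_S,v_{S'}\rangle-\beta^k1_{S=S'}\big|\le2\varepsilon. \tag{C.2}$$

If $\binom dk\ge2M$, take $2M$ of these vectors. Their Gram matrix has rank at most $M$, so its squared Frobenius distance from $\beta^kI$ is at least $M\beta^{2k}$. By (C.2) that squared distance is at most $16M^2\varepsilon^2$. Hence $\varepsilon\ge\beta^k/(4\sqrt M)$. □

### C.2. Proof of Theorem 3.1

The vectors $v_S$ are nearly orthogonal. We show that on average they correlate with a set of only $O(M)$ characters. The count resembles the Hamming bound for linear codes.

**Marginals.** Call $(n,j)$ *good* if $t_j(n)\in[0.2,0.3]\cup[0.7,0.8]$. We claim there is $\varepsilon_0(R)>0$ such that, when $\varepsilon\le\varepsilon_0$, each $j$ is good for at least $M/10$ values of $n$.

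By (C.1), the symmetrized empirical law of $(\omega_{n,j})_n$ has a characteristic function within $2\varepsilon$ of the Gaussian one on $[-2R,2R]$. Any sequence of such laws with $\varepsilon\to0$ is tight. Its limit points have the Gaussian moments and so are Gaussian. The good set is symmetric, and its interior has Gaussian mass $0.2$. This proves the claim. If $\varepsilon>\varepsilon_0$ the theorem holds with $C$ large, so assume $\varepsilon\le\varepsilon_0$.

**Characters.** Define $h_j(n)$ as follows.

- In case (a), $h_j(n)=-\sin(2\pi t_j(n))$.
- In case (b), $h_j(n)=-\sin\big(2\pi(\alpha_jn+\beta_j+\tfrac12)/p_j\big)$. This is the same function evaluated at the midpoint of the depth-one cell of $t_j(n)$.
- In case (c), $h_j(n)=1$ if the first binary digit is $1$, and $h_j(n)=-1$ otherwise.

In every case $h_j(n)\,\omega_{n,j}\ge0$, and $|h_j(n)|\ge1/2$ at good pairs. Put $h_S=\prod_{j\in S}h_j$.

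There is a set $\Gamma$ of at most $7M$ unimodular functions on $\{1,\dots,M\}$ such that
$$|\langle v,h_S\rangle|\le2\max_{\psi\in\Gamma}|\langle v,\psi\rangle|\qquad\text{for all }v\text{ and }S. \tag{C.3}$$
In case (c), $h_S$ is, up to sign, one of at most $2M$ Walsh functions. In cases (a) and (b), $h_S$ is an average of unimodular multiples of functions $\mathbf e(n\theta)$. By Bernstein's inequality, a trigonometric polynomial of degree $M$ is bounded by twice its maximum modulus on the multiples of $1/(7M)$. So those values of $\theta$ suffice.

**Correlation.** At a good pair, $0.52\le|\omega_{n,j}|\le0.85$, and hence $\phi(\omega_{n,j})h_j(n)\ge\delta/10$. At least $M/20$ values of $n$ have at least $d/20$ good coordinates. If $k\le d/40$, then for each such $n$ at least a fraction $40^{-k}$ of the sets $S$ consist of good coordinates only.

All products $v_S(n)h_S(n)$ are nonnegative. With $N=\binom dk$, we get
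$$\frac1N\sum_S\langle v_S,h_S\rangle\ge\eta:=\frac1{20}\Big(\frac\delta{400}\Big)^k.$$

Assign each $S$ to a maximizer $\psi$ in (C.3) for $v=v_S$, and let $N_\psi$ be the number of sets assigned to $\psi$. For suitable unimodular numbers $\xi_S$, (C.2) and $\|v_S\|\le1$ give
$$\sum_{S\mapsto\psi}|\langle v_S,\psi\rangle|\le\Big\|\sum_{S\mapsto\psi}\xi_Sv_S\Big\|\le\sqrt{N_\psi}+N_\psi\sqrt{2\varepsilon}.$$
Summing over $\psi$ yields
$$\eta\le2\sqrt{7M/N}+2\sqrt{2\varepsilon}.$$

Take $k=\lceil3u\rceil\le4d^{1/4}$. For large $d$,
$$N\eta^2\ge\tfrac1{400}(cd/k^2)^k\ge\tfrac1{400}d^{0.4k}\ge\tfrac1{400}M^{1.2}\ge112M.$$
Hence $2\sqrt{7M/N}\le\eta/2$, and so $\varepsilon\ge\eta^2/32\ge(2u)^{-Cu}$. □

### C.3. Proof of Theorem 3.2

The lower bound is Theorem 3.1. For the upper bound we match moments. We may assume that $u$ is large, since $\varepsilon_M\le3$.

Let $D=d+1$, $y=p_D$ and $L=\log M$. Let $Q_j$ be the standard normal quantile function for $j\le d$, and let $Q_D(t)=t-1/2$. By (B.10), it suffices to bound $|\mathcal E(e^{\mathrm i\sum_jz_jQ_j})|$ for $\|\mathbf z\|\le R':=2R+4\pi$.

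The first $M$ Halton points lie in $[1/(yM),1-1/(yM)]^D$. Clipping $Q_j$ at $T=\sqrt{2\log(yM)}$ therefore changes no sample value, and it changes the integral by at most $4/M$. Put $Z=\sum_jz_j\bar Q_j$.

The $\bar Q_j$ are independent and symmetric, with even moments at most the Gaussian ones. So $\int Z^k\le R'^kk^{k/2}$ for even $k$. Taylor's theorem gives
$$|\mathcal E(e^{\mathrm iZ})|\le\sum_{l=1}^k\frac{|\mathcal E(Z^l)|}{l!}+\frac{2R'^kk^{k/2}}{k!}.$$

Each monomial of degree $l$ in the $\bar Q_j$ involves at most $l$ coordinates and has Hardy–Krause variation at most $(3T)^l$. The corresponding projection of the points has star discrepancy at most $(CyL)^l/M$, with $C$ absolute (Niederreiter, 1992, Theorem 3.6). By the Koksma–Hlawka inequality,
$$|\mathcal E(Z^l)|\le\frac{(CR'\sqrt D\,TyL)^l}M\le\frac{d^{2l}}M$$
for large $d$. The last step uses $y\le Cd\log d$, $L\le d^{1/4}\log d$ and $T\le C\sqrt L$.

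Let $k$ be the largest even integer not exceeding $u/4$. Then
$$\varepsilon_M\le CM^{-1/2}+4(eR')^kk^{-k/2}.$$
The first term is at most $Cu^{-2u}$, because $d\ge u^4$. The second is $u^{-u/8+o(u)}$ as $u\to\infty$. Hence $\varepsilon_M\le Cu^{-u/10}$. □
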